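# Training Quantized Nets: Every Bit of the Buffer Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with binary weights are usually trained with a hidden, higher-precision copy of the weights. Li et al. showed that stochastic rounding, which keeps no such copy, cannot anneal. This left open whether a better low-precision method could do without it. We prove that in the worst case none can, and we determine the number of bits required. For every $b$ and $\varepsilon>0$, we construct a classification problem for a single neuron with $d$ binary weights that BinaryConnect solves with a $b$-bit buffer and $O(d^2\log d)$ examples. Every streaming learner that stores at most $(1-\varepsilon)b$ bits per weight stays near chance until it has seen $2^{\Omega(d)}$ examples. The bound is unconditional and applies to learners with full access to each example and unlimited computation. It also holds for minibatches of any size when gradients are computed in fixed precision. With $b$ growing, we obtain a one-bit model whose efficient training takes $\Theta(\log d)$ bits per weight.

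## 1 Introduction

A binary network occupies one bit per weight once it is trained, but training it takes far more memory. BinaryConnect (BC) [1] and its descendants add gradients into a high-precision buffer, and show the network only the signs of that buffer. A device that can run the model may therefore be unable to train it.

Li, De, Xu, Studer, Samet and Goldstein [2] asked why the buffer helps. They compared BC with stochastic rounding (SR) [3], which stores only the quantized weights, and proved that the stationary distribution of SR does not concentrate as the learning rate shrinks. They concluded that high-precision representations permit a kind of search that purely quantized methods lack, and they proposed large batches as a remedy.

Their theorem concerns one update rule, and there are many ways around it. A learner can round differently, keep a small optimizer state, or hold a few weights at a time in high precision. It can also discard gradients and work on the raw data. One might expect some such method to replace the buffer at the cost of a moderate slowdown. We show that the slowdown can be exponential, even if one only tries to save one percent of the buffer.

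**Contributions.** For each buffer width $b$ and each $\varepsilon>0$, we construct a family of data distributions with the following properties when $d$ is large.

1. Ordinary BC finds the optimal binary weights from $O(d^2\log d)$ examples. It converges for every batch size and every schedule of sufficiently small learning rates with divergent sum (Theorem 1).
2. With large batches, BC also succeeds when its buffer has exactly $b$ bits per weight (Theorem 2).
3. Every learner with at most $(1-\varepsilon)b$ bits per weight needs $2^{\Omega(d)}$ examples to do appreciably better than guessing (Theorem 3).

The construction rests on one observation: a buffer can act as a stack of binary models, of which only the top is visible to the network. The lower bound shows that the hidden models can be neither compressed nor recomputed in less space.

## 2 Background and Related Work

Several training methods shrink or remove the buffer. Bop [4] replaces it with an average of gradients, ECO [5] moves the rounding error into the momentum, and error diffusion [6] trains binary language models with 3–9 bits of state per weight. Convergence results for buffered training appear in [2, 7]. The negative results in [2, 5] concern specific iterations. Kinzel and Urbanczik [8] argued by statistical mechanics that online rules for a binary perceptron need many levels per weight, when the number of examples is proportional to the dimension.

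Lower bounds for arbitrary algorithms come from the theory of memory-bounded learning. Raz [9] and Garg, Raz and Tal [10] proved exponential sample bounds for parities and related problems. Their results locate the memory threshold at best up to a constant factor, and their problems also defeat methods that follow a noisy population gradient. SGD can emulate other algorithms on specially built networks [11], but that emulation does not track bits per weight. The streaming bounds of [12] weaken as the stream gets longer, and the bounds for convex optimization in [13, 14] are polynomial and assume a gradient oracle. To our knowledge, no earlier result gives an exponential lower bound, against all learners, just below the memory used by a standard training method.

Our proof borrows from several sources. Periodic neurons are a known source of hard learning problems [15, 16]. Hiding information behind a key from an observer with little storage is due to Maurer [17], and the use of short lists of exceptional keys comes from extractor theory [18]. The tree argument is that of Paterson and Hewitt [19]. The conversion of a computation into a pebbling follows [20, 21], where a random oracle is assumed. Lemma 2 is a weak form of the Hausdorff–Young inequality on the cube, whose sharp form is in [22]. What is new here is the realization of an essentially optimal pebbling by the BC buffer, and a reduction that replaces the random oracle by independent examples for one neuron.

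## 3 Training Quantized Nets with Limited Memory

An example consists of an input $x\in\mathbb R^d$, a scalar offset $u$, and a label $y\in\{\pm1\}$. The model is a single neuron with weights $w\in\{\pm1\}^d$ and squared loss
$$f(w)=\tfrac12\big(\varphi(\langle w,x\rangle+u)-y\big)^2 .$$
It classifies by the sign of its output. The activation $\varphi$ is either the cosine or the $2\pi$-periodic triangle wave equal to $1-2|\theta|/\pi$ on $[-\pi,\pi]$. Our inputs have bounded entries, so in the second case the model is a ReLU network whose $O(d)$ fixed units share one trainable binary filter. Examples are drawn independently from an unknown distribution.

**BinaryConnect (BC).** BC keeps a buffer $z\in\mathbb R^d$, which we initialize at the all-ones vector $\mathbf 1$. Writing $\nabla\tilde f$ for the average gradient on a fresh batch, the update is
$$z^{j+1}=z^j-\alpha_j\nabla\tilde f\big(\operatorname{sign}(z^j)\big).\tag{1}$$
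This is the iteration studied in [2].

**BC with a $b$-bit buffer.** After each update (1), every entry of $z$ is rounded to the nearest of the $2^b$ values $\pm1,\pm3,\dots,\pm(2^b-1)$.

**General learners.** An *$(M,\beta)$-learner* has a state of $M$ bits and works in rounds. In each round it draws a nonempty batch of a prescribed size. It maps each example, together with the current state, to a *message* of at most $\beta d$ bits. It then computes its next state from the current state and all the messages. At the end it outputs a classifier of any form, determined by its state.

These maps are arbitrary measurable functions. They may depend on the round, on the position in the batch, and on an unlimited random seed. Neither the seed nor scratch space counts toward $M$. The model includes two important cases.

* Any streaming algorithm with $M\le\beta d$ bits of memory is a learner: use batches of size one, and let the message be the next state.
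* Any minibatch method whose per-example gradients have $\beta$ bits per coordinate is a learner. Its accumulators are free, and $M$ counts only the weights and optimizer state kept between updates. For SR on binary weights, $M=d$.

**Notation.** Logarithms are in base 2, $\operatorname{sign}(0)=1$, and $e_i$ is the $i$th basis vector. We write $w_I$ for the restriction of $w$ to $I\subseteq[d]$, and $\operatorname{err}$ for the probability of misclassifying a fresh example. The letter $C$ denotes a sufficiently large absolute constant.

## 4 Convergence Analysis

We first construct the training problem and then show that BC solves it. The proofs are in the appendices.

### 4.1 The Training Problem

Fix an integer $b\ge1$ and numbers $\varepsilon\in(0,1)$ and $\eta\in(0,1/10]$. Set
$$s=\lceil4/\varepsilon\rceil,\qquad h=sb-2,\qquad K=2^{sb}-3,\qquad G=2^{b+1},\qquad n=\lfloor(d-K)/s\rfloor,$$
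and assume $n\ge1$. Divide the coordinates into $s$ *blocks* of size $n$, then $K$ single coordinates called *clocks*, and fewer than $s$ spare coordinates.

Take a complete binary tree with $2^h$ leaves, and give each node $v$ a *code* $\ell_v\in\{\pm1\}^n$. The codes are the only unknown parameters of the problem. The target $w^\star$ equals the code of the root on block 1, equals $-1$ on the clocks, and equals $+1$ elsewhere.

**The buffer as a stack.** We store a stack of at most $sb$ codes by dealing its positions $1,2,3,\dots$ cyclically to the blocks, starting with block 1. A block that receives the codes $\ell^1,\dots,\ell^r$, from bottom to top, holds
$$\ell^1+2\ell^2+\dots+2^{r-1}\ell^r.\tag{2}$$
A block that receives no code holds $\mathbf 1$. The entries of (2) are odd integers of magnitude less than $2^b$, and their signs form $\ell^r$. The top $s$ codes of the stack are therefore visible in the binary weights.

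**Stages.** The following recursion places $\ell_v$ on top of the stack. If $v$ is a leaf, a single stage pushes $\ell_v$ and reads nothing. If $v$ has children $v'$ and $v''$, we first run the recursion for $v'$ and then for $v''$, leaving their codes at positions $p$ and $p+1$. Three stages follow.

| Stage | Reads | Action |
|---|---|---|
| Combine | $\ell_{v'}$ and $\ell_{v''}$ at $p$ and $p+1$ | Push $\ell_v$ at $p+2$ |
| Copy | $\ell_v$ at $p+2$ | Overwrite position $p$ with $\ell_v$ |
| Clean | $\ell_v$ at $p$ | Pop positions $p+2$ and $p+1$ |

Since $s\ge3$, no stage changes a block that it reads. Applied to the root, the recursion has $2^h+3(2^h-1)=K$ stages. By induction on the height, it uses at most $h+2=sb$ positions.

For stage $t\in[K]$, we define three objects.

* The set $I_t$ consists of all the clocks and the blocks that the stage reads.
* The *key* $k_t\in\{\pm1\}^{I_t}$ equals $-1$ on clocks $1,\dots,t-1$ and $+1$ on the other clocks. On each block that is read, it equals the code read there.
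* The *direction* $g_t\in\mathbb Z^d$ equals, on the blocks, the change that the stage makes to the encoding of the stack. It equals $-1$ on clock $t$ and, if $t>1$, on clock $t-1$. It is zero elsewhere.

A final stage $K+1$ reads the root code in block 1. Its key is $-1$ on all clocks, and its direction is $g_{K+1}=w^\star$. In every stage, $\|g_t\|_\infty\le G$.

**Data.** Let $\nu_I$ be the law of a vector that vanishes outside $I$ and has independent entries on $I$ with the triangular density $(\pi-|a|)/\pi^2$ on $[-\pi,\pi]$. The offset $u$ is always uniform on $[0,2\pi)$ and independent of $x$.

* Under $\mathcal D_0$, we draw $x\sim\nu_{[d]}$ and set $y=\operatorname{sign}\cos(\langle w^\star,x\rangle+u)$.
* Under $\mathcal D_t$, for $1\le t\le K+1$, we draw $a\sim\nu_{I_t}$ and a uniform $i\in[d]$, and set $x=a+e_i$. The label has conditional mean $-(g_{t,i}/G)\sin(\langle k_t,a_{I_t}\rangle+u)$.

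The data distribution is
$$\mathcal D=(1-\eta)\,\mathcal D_0+\frac{\eta}{K+1}\sum_{t=1}^{K+1}\mathcal D_t .$$
All but an $\eta$ fraction of the data is labeled by the binary teacher, so $\operatorname{err}(w^\star)\le\eta$. Every other binary vector has error at least $(1-\eta)/2$ (Appendix A). The law of the inputs does not depend on the codes.

### 4.2 Convergence of BinaryConnect (BC)

We call stage $t$ *open* at $w$ if $w_{I_t}=k_t$. The keys differ on the clocks, so at most one stage is open. Only that stage contributes to the mean gradient.

**Lemma 1.** *For every $w\in\{\pm1\}^d$, we have $\|\nabla f(w)\|_\infty\le10$ almost surely, and*
$$\mathbb E\,\nabla f(w)=-\lambda\sum_{t=1}^{K+1}\mathbb 1\{w_{I_t}=k_t\}\,g_t,\qquad \lambda=\frac{\eta\,\varphi_1\cos 1}{2Gd(K+1)},$$
*where $\varphi_1=1$ for the cosine and $\varphi_1=8/\pi^2$ for the triangle wave.*

The buffer thus drifts along $g_t$ until clock $t$ changes sign, at which point its signs open the next stage. Small learning rates average out the noise, so no tuning of the schedule is needed. Let $\Gamma=2^{Cb/\varepsilon}$.

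**Theorem 1.** *Fix any codes. Run BC with any batch sizes and any deterministic learning rates $0<\alpha_j\le\eta/(\Gamma d\log d)$. With probability at least $1-1/d$,*
$$\operatorname{sign}(z^j)=w^\star\quad\text{for every }j\text{ with }\ \alpha_0+\dots+\alpha_{j-1}\ge\Gamma d/\eta .$$

With batches of size one and the largest permitted learning rate, this takes $O(\Gamma^2\eta^{-2}d^2\log d)$ examples. If the noise is instead averaged within a batch, each stage takes one update and $b$ bits are enough.

**Theorem 2.** *Fix any codes. Run BC with a $b$-bit buffer, the constant learning rate $(1+\frac1{2G})/\lambda$, and batches of size at least $\Gamma\eta^{-2}d^2\log d$. Then $\operatorname{sign}(z^K)=w^\star$ with probability at least $1-1/d$. This remains true if each coordinate of each per-example gradient is independently and unbiasedly rounded to $\pm10$.*

In particular, a $(bd,1)$-learner solves the problem.

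## 5 What About Other Training Methods?

The target is described by $n\le\varepsilon d/4$ bits, so storing the answer is no obstacle. Nevertheless, finding it requires essentially all of the memory that BC uses.

**Theorem 3.** *Let $\beta\ge b$ be an integer, let $\gamma=2^{-C\beta/\varepsilon^2}$, and suppose $d\ge1/\gamma$. Draw the codes independently and uniformly. Every $(M,\beta)$-learner with*
$$M\le(1-\varepsilon)\,b\,d$$
*that uses at most $2^{\gamma d}$ examples satisfies*
$$\mathbb E[\operatorname{err}]\ge\frac{1-\eta}{2}-2^{-\gamma d}.$$
*The expectation is over the codes, the examples and the seed.*

### 5.1 Toy Problem

Suppose first that a learner can store only whole codes, and can learn from a stage only while it holds the key. The leaf codes are freely available. Two siblings reveal their parent through a Combine stage, and a parent reveals its children through the Copy and Clean stages.

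To reach the root, the learner must at some point hold a code on every root-to-leaf path. Consider a path that is among the last to be covered. The learner can enter it only at its leaf, and must then also hold one code in each of the $h$ subtrees beside it. It therefore holds $h+1=sb-1$ codes of about $d/s$ bits each, or about $(b-1/s)d$ bits.

A real learner is not so restricted. It sees examples from every stage, and it can store any function of them. We remove the two restrictions in turn.

### 5.2 Analysis of Arbitrary Learners

The first step uses the fact that a sum of many waves with binary frequencies is rarely large.

**Lemma 2.** *Let $\kappa\ge1$ be an integer, $q=16^\kappa$, and $1/p=1-\kappa/q$. For $a$ uniform on $[0,\pi)^m$ and any complex coefficients $c_k$,*
$$\mathbb E\Big|\sum_{k\in\{\pm1\}^m}c_k\,e^{\mathrm i\langle k,a\rangle}\Big|^q\le4^m\|c\|_p^q .$$

It follows that a short message about an example is informative for only a few keys. Let $\mathcal D_t^\circ$ be $\mathcal D_t$ with the label replaced by an independent fair coin. Set $I_0=[d]$ and $k_0=w^\star$.

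**Lemma 3.** *Let $\kappa$ and $q$ be as in Lemma 2, and let $\psi$ map examples to messages of $\beta d$ bits, where $\beta\ge1$. For each $t\in\{0,\dots,K+1\}$ there is a list $L\subseteq\{\pm1\}^{I_t}$, not depending on the codes, such that*
$$|L|\le2d\cdot2^{5\beta d/\kappa}$$
*and, whenever $k_t\notin L$, the laws of $\psi$ under $\mathcal D_t$ and $\mathcal D_t^\circ$ are within $2\cdot2^{-d/(2q)}$ in total variation.*

Learning thus reduces to a guessing game. Consider a deterministic process with states $m_1,\dots,m_R\in\{0,1\}^M$, where $m_1$ is fixed. Each round $\tau$ and state $m$ come with a list $\mathcal L_\tau(m)\subseteq\{\pm1\}^n$ of at most $J$ guesses, chosen before the codes are drawn. We say that a node $v$ is

* *hit* in round $\tau$ if $\ell_v\in\mathcal L_\tau(m_\tau)$;
* *shown* in round $\tau$ if it is a leaf, or it is hit, or its parent is hit, or both its children are hit.

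The next state may be any function of $\tau$, $m_\tau$, the set of hit nodes, and the codes of the shown nodes.

**Lemma 4.** *Let $W=KRJ$. For independent uniform codes, the probability that the root is hit in some round is at most*
$$W2^{-n}+R\,2^M\big(W2^{-n}\big)^{h+1}.$$

Each code costs $n-\log W$ bits, however the process encodes it. Theorem 3 follows by taking $\kappa$ so large that $\log W$ is a small fraction of $n$.

### 5.3 Consequences for Low-Precision and Big Batch Training

Taking $\varepsilon=1-b'/b$ in Theorems 2 and 3 gives a sharp threshold at every buffer width.

**Corollary 1.** *Fix integers $\beta\ge b\ge1$, a real number $0<b'<b$, and $\eta\in(0,1/10]$. For large $d$, there is a family of problems on which BC with a $b$-bit buffer reaches error at most $\eta$, with probability at least $1-1/d$, from $O(d^2\log d)$ examples. Every $(b'd,\beta)$-learner needs $2^{\Omega(d)}$ examples to reach expected error $0.4$ on all of these problems.*

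For instance, a two-bit buffer can be exponentially more efficient than every method that stores only binary weights. This includes SR with 32-bit gradients, for every schedule of learning rates and batch sizes. Large batches improved SR in the experiments of [2], but they cannot replace the buffer in general.

Now take $\varepsilon=1/2$ and $b=\beta=\lfloor(\log d)/(40C)\rfloor$, so that $\gamma\ge d^{-1/10}$ and $\Gamma\le d^{1/20}$.

**Corollary 2.** *There is an absolute constant $c>0$ such that the following holds for fixed $\eta\in(0,1/10]$ and large $d$. There is a family of problems on which BC reaches error at most $\eta$, with probability at least $1-1/d$, from $d^3$ examples. Every streaming algorithm with at most $c\,d\log d$ bits of memory needs more than $2^{d^{0.9}}$ examples to reach expected error $0.4$ on all of these problems.*

The order $d\log d$ is tight, since the learner of Theorem 2 uses $O(d\log d)$ bits even when its accumulators are counted. No fixed number of bits per weight can therefore match BC on all problems.

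## 6 Conclusion

We have shown that the advantage of the BinaryConnect buffer can hold against every algorithm with less memory. On the problems constructed here, removing any fixed fraction of the buffer raises the number of examples from polynomial to exponential.

This is a worst-case statement. The activation is periodic, the data distribution is designed around a prescribed initialization, and the constants make the result asymptotic. The learner also receives fresh examples and cannot reread a small training set. The theorem rules out a general replacement for the buffer. Any guarantee that a low-precision method matches BC with fewer bits must therefore rely on further properties of the model, the data, or the way the data are accessed.

## References

[1] M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. NIPS, 2015.

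[2] H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: A deeper understanding. NIPS, 2017.

[3] S. Gupta, A. Agrawal, K. Gopalakrishnan, P. Narayanan. Deep learning with limited numerical precision. ICML, 2015.

[4] K. Helwegen et al. Latent weights do not exist: Rethinking binarized neural network optimization. NeurIPS, 2019.

[5] M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101.

[6] P.-O. Bonin. Error diffusion replaces latent weights: Training binary-weight language models on a few bits of dithered state. arXiv:2610.34566.

[7] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[8] W. Kinzel, R. Urbanczik. On-line learning in a discrete state space. J. Phys. A, 1998.

[9] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. FOCS, 2016.

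[10] S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.

[11] E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992.

[12] G. Brown, M. Bun, A. Smith. Strong memory lower bounds for learning natural models. COLT, 2022.

[13] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[14] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827.

[15] O. Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.

[16] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

[17] U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. J. Cryptology, 1992.

[18] A. Ta-Shma, D. Zuckerman. Extractor codes. IEEE Trans. Inform. Theory, 2004.

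[19] M. Paterson, C. Hewitt. Comparative schematology. Project MAC Conference on Concurrent Systems and Parallel Computation, 1970.

[20] C. Dwork, M. Naor, H. Wee. Pebbling and proofs of work. CRYPTO, 2005.

[21] S. Dziembowski, T. Kazana, D. Wichs. One-time computable self-erasing functions. TCC, 2011.

[22] T. Crmarić, V. Kovač, S. Shiraki. Inequalities in Fourier analysis on binary cubes. arXiv:2507.01359.

---

# Appendices

## A Proof of Lemma 1

For $r\in[0,\pi)$, the triangular density equals $(\pi-r)/\pi^2$ at $r$ and $r/\pi^2$ at $r-\pi$. Hence, for $a\sim\nu_I$,
$$a_I\bmod\pi\ \text{ is uniform on }[0,\pi)^I,\qquad \mathbb E[\,a\mid a\bmod\pi\,]=0.\tag{3}$$

Let $\theta=\langle w,x\rangle+u$. Almost surely,
$$\nabla f(w)=(\varphi(\theta)-y)\,\varphi'(\theta)\,x,$$
and each entry has magnitude at most $2(\pi+1)\le10$. The function $\varphi\varphi'$ integrates to zero over a period, so averaging over $u$ gives $\mathbb E\nabla f(w)=-\mathbb E[y\varphi'(\theta)x]$.

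Under $\mathcal D_0$, the average of $y\varphi'(\theta)$ over $u$ is a $2\pi$-periodic function of $\langle w-w^\star,x\rangle$. The entries of $w-w^\star$ are even, so this average depends only on $x\bmod\pi$. By (3), $\mathcal D_0$ contributes zero.

Under $\mathcal D_t$ with $t\ge1$, only the first harmonic of $\varphi'$, which is $-\varphi_1\sin\theta$, survives the average over $u$. Conditionally on $i$,
$$-\mathbb E[y\varphi'(\theta)x]=-\frac{\varphi_1g_{t,i}}{2G}\,\mathbb E\Big[\cos\big(\langle w_{I_t}-k_t,a_{I_t}\rangle+w_i\big)\,(a+e_i)\Big].$$
The cosine depends only on $a\bmod\pi$, so the term containing the factor $a$ vanishes by (3). Again by (3), the cosine has mean zero if $w_{I_t}\ne k_t$. Otherwise it equals $\cos1$. Averaging over $i$ and $t$ proves the lemma. ∎

For binary $w\ne w^\star$, (3) also shows that $\langle w,x\rangle+u$ and $\langle w^\star,x\rangle+u$ are independent and uniform modulo $2\pi$ under $\mathcal D_0$. Such a $w$ has error $1/2$ on $\mathcal D_0$, as used in Section 4.1.

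## B Proof of Theorem 1

Define the elapsed time, and the time spent in stage $t$, by
$$\sigma_j=\lambda\sum_{r<j}\alpha_r,\qquad S_t(j)=\lambda\sum_{r<j}\alpha_r\,\mathbb 1\{\text{stage $t$ is open at }\operatorname{sign}(z^r)\}.$$
By Lemma 1,
$$z^j=\mathbf 1+\sum_{t=1}^{K+1}S_t(j)\,g_t+E^j,\tag{4}$$
where $E^j$ is a martingale with $E^0=0$. Put
$$\xi=\frac1{6GK},\qquad\zeta=\frac{\xi}{K+3},\qquad\bar\alpha=\frac{\zeta^2\lambda}{50\ln(2d^2)}.$$
Since $G,K\le2^{5b/\varepsilon}$, a large $C$ ensures that $\alpha_j\le\bar\alpha$ and $\Gamma d/\eta\ge(K+1)/\lambda$. In particular, $\lambda\alpha_j\le\xi$. It suffices to prove that $\operatorname{sign}(z^j)=w^\star$ whenever $\sigma_j\ge K+1$.

**The noise.** Given the past, each coordinate of $E^{r+1}-E^r$ lies in an interval of length $20\alpha_r$. By Hoeffding's lemma, $\exp(\pm\omega E_i^j-50\omega^2\sum_{r<j}\alpha_r^2)$ is a supermartingale for every $\omega$. Choose $\omega=\zeta\lambda/(50\bar\alpha)$, so that $50\omega^2\sum_{r<j}\alpha_r^2\le\omega\zeta\sigma_j$. The maximal inequality for nonnegative supermartingales gives
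$$\|E^j\|_\infty\le\zeta(1+\sigma_j)\quad\text{for all }j,\tag{5}$$
except with probability at most $2d\,e^{-\omega\zeta}=1/d$. We assume (5) from now on.

**The clocks.** Consider the steps with $\sigma_j\le K+2$, for which $\|E^j\|_\infty\le\xi$. Clock $t$ is moved only by stages $t$, $t+1$ and $K+1$, each of which lowers it at unit speed. Stages after $t$ can be open only when clock $t$ is negative. For $t\le K$, we obtain three facts.

(a) *We have $S_t(j)\le1+2\xi$.* Stage $t$ is open only when clock $t$ is nonnegative. This forces $S_t\le1+\xi$, and one step adds at most $\xi$.

(b) *If clock $t$ has been negative at or before step $j$, then $S_t(j)\ge1-\xi$.* When it first becomes negative, no later stage has yet contributed to (4). Its value is then at least $1-S_t-\xi$.

(c) *If clock $t$ is nonnegative at step $j$, then $S_{t+1}(j)\le2\xi$, and $S_r(j)=0$ for $r\ge t+2$.* If $S_{t+1}(j)>0$, then (b) gives $S_t(j)\ge1-\xi$. The first claim follows from $0\le1-S_t(j)-S_{t+1}(j)+\xi$. If $t<K$, then (b) and $2\xi<1-\xi$ show that clock $t+1$ has never been negative, which gives the second claim.

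**Some stage is always open.** Let $\bar z_t=\mathbf 1+g_1+\dots+g_t$. On the blocks, this vector encodes the stack after stage $t$. At step $j$, let $t$ be the first nonnegative clock, or $t=K+1$ if there is none. By (c), no stage after $t+1$ has contributed and $S_{t+1}\le2\xi$, so (b) shows that all clocks after $t$ are nonnegative. The clock signs therefore agree with $k_t$. Moreover, (4) and (a)–(c) give
$$\big\|z^j-\bar z_{t-1}-S_t(j)\,g_t\big\|_\infty\le2\xi GK+\xi\le\tfrac12 .$$
On the blocks read by stage $t$, the entries of $\bar z_{t-1}+S_t(j)g_t$ have magnitude at least one and the signs of $k_t$. Hence stage $t$ is open. It follows that $\sum_tS_t(j)=\sigma_j$ as long as $\sigma_j\le K+2$.

**The last stage.** Let $j_0$ be the first step with $\sigma_{j_0}\ge K+1$; if there is none, there is nothing to prove. Then $\sigma_{j_0}\le K+2$, and (a) gives $S_{K+1}(j_0)\ge1-2K\xi>2\xi$. By (c), all clocks are negative at step $j_0$. By (a) and (b), $|S_t(j_0)-1|\le2\xi$ for all $t\le K$.

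Suppose that stage $K+1$ has been open at every step from $j_0$ to $j-1$, which holds vacuously for $j=j_0$. Then
$$S_{K+1}(j)\ge\sigma_j-K-2K\xi\ge\sigma_j-K-\tfrac1{12}.$$
We have $w_i^\star\bar z_{K,i}\ge0$ for all $i$, and $2\xi GK=1/3$. Thus (4) and (5) give
$$w_i^\star z_i^j\ge\sigma_j-K-\tfrac5{12}-\zeta(1+\sigma_j)=(1-\zeta)(\sigma_j-K-1)+\tfrac7{12}-\zeta(K+2)>0 .$$
So $\operatorname{sign}(z^j)=w^\star$, and stage $K+1$ is open at step $j$ as well. Induction completes the proof. ∎

## C Proof of Theorem 2

Let $\rho=1/(2G)$, so that the learning rate is $\alpha=(1+\rho)/\lambda$. With or without rounding, the per-example gradients are unbiased and have entries in $[-10,10]$. Hoeffding's inequality and $K\le d$ show that batches of size $O(G^2\lambda^{-2}\log d)$ give
$$\alpha\,\|\nabla\tilde f-\mathbb E\nabla f\|_\infty\le\rho/2$$
in all $K$ steps, with probability at least $1-1/d$. For large $C$, the stated batch size is sufficient.

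On this event, we claim that after $t$ steps the blocks and spare coordinates agree with $\bar z_t=\mathbf 1+g_1+\dots+g_t$, clocks $1,\dots,t$ are negative, and the other clocks equal $1$. This holds for $t=0$.

If it holds after $t-1$ steps, then stage $t$ is open. The update adds $(1+\rho)g_t$, with an error of at most $\rho/2$ in each coordinate. Off the clocks, the result is within $\rho G+\rho/2<1$ of the grid point $\bar z_t$, and is rounded to it. Clock $t$ becomes at most $-\rho/2$ and is rounded to a negative value. Earlier clocks remain negative, and later clocks are rounded back to $1$. This proves the claim, and $t=K$ gives the theorem. ∎

## D Proof of Lemma 2

Let $m=1$. By scaling, assume that the two coefficients have moduli $\rho$ and $1-\rho$, with $\rho\le1/2$. After a shift of $a$, the squared modulus of the sum is
$$1-4\rho(1-\rho)\sin^2a\le\exp(-2\rho\sin^2a).$$
Using $|\sin a|\ge2|a|/\pi$ on $[-\pi/2,\pi/2]$ and a Gaussian integral, we find that the left side of the lemma is at most $\min\{1,(q\rho)^{-1/2}\}$.

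Let $H$ be the binary entropy function, which satisfies $H(\rho)\le\min\{1,2\sqrt\rho\}$. Jensen's inequality gives $\rho^p+(1-\rho)^p\ge2^{-(p-1)H(\rho)}$. Since $(p-1)q/p=\kappa$,
$$\|c\|_p^q\ge2^{-\kappa H(\rho)} .$$
If $\rho\le\kappa^{-2}$, then $4\|c\|_p^q\ge1$, and we are done. Otherwise,
$$(q\rho)^{-1/2}\le\kappa4^{-\kappa}\le2^{-\kappa}\le\|c\|_p^q .$$

For $m>1$, write the sum as $Z=e^{\mathrm ia_m}Z_++e^{-\mathrm ia_m}Z_-$, where $Z_\pm$ depend only on $a_1,\dots,a_{m-1}$. The case $m=1$ and the triangle inequality in $L^{q/p}$ give
$$\mathbb E|Z|^q\le4\,\mathbb E\big(|Z_+|^p+|Z_-|^p\big)^{q/p}\le4\big(\|Z_+\|_{L^q}^p+\|Z_-\|_{L^q}^p\big)^{q/p}.$$
By induction, the last expression is at most $4^m\|c\|_p^q$. ∎

## E Proof of Lemma 3

Let $I=I_t$, $a\sim\nu_I$, and $\delta=2^{-d/q}$. Inner products with keys are taken over $I$. Set $e_0=0$. For $i\in\{0,\dots,d\}$ and each message $\mu$, define
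$$h_{i,\mu}(a,u)=\tfrac12\Big(\mathbb 1\{\psi(a+e_i,u,1)=\mu\}-\mathbb 1\{\psi(a+e_i,u,-1)=\mu\}\Big).$$
Then $\sum_\mu|h_{i,\mu}|\le1$ pointwise. For fixed $i$, replacing a fair label by one with conditional mean $Y(a,u)$ changes the probability of $\mu$ by $\mathbb E[h_{i,\mu}Y]$.

For each integer $j\ge1$, let
$$A_{i,j}=\Big\{k\in\{\pm1\}^I:\ \sum_\mu\big|\mathbb E\big[h_{i,\mu}\,e^{\mathrm ij(\langle k,a\rangle+u)}\big]\big|\ge\delta\Big\}.$$
These sets do not depend on the codes.

**The sets are small.** Write $A=A_{i,j}$. For $k\in A$, choose $c_{k,\mu}$ of modulus one so that multiplying the corresponding expectation by $c_{k,\mu}$ gives its absolute value. Put $Z_\mu(a)=\sum_{k\in A}c_{k,\mu}e^{\mathrm i\langle k,a\rangle}$. Then
$$\delta|A|\le\sum_\mu\mathbb E\big[|h_{i,\mu}|\,|Z_\mu(ja)|\big]\le\mathbb E\max_\mu|Z_\mu(ja)|\le\Big(\sum_\mu\mathbb E|Z_\mu(ja)|^q\Big)^{1/q}.$$
The function $|Z_\mu|$ has period $\pi$ in each coordinate, and $ja_I\bmod\pi$ is uniform by (3). Lemma 2 therefore gives
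$$\delta^q|A|^q\le2^{\beta d}\,4^d\,|A|^{q-\kappa}.$$
Hence $|A|\le2^{(\beta+3)d/\kappa}\le2^{4\beta d/\kappa}$.

**The case $t\ge1$.** Take $L=\bigcup_{i=1}^dA_{i,1}$. For fixed $i$, the label mean is $\sin(\langle k_t,a\rangle+u)$ times a constant of magnitude at most one. The functions $h_{i,\mu}$ are real, so $k_t\notin L$ implies that the total variation distance is at most $\delta/2$ for each $i$. The same bound holds after averaging over $i$.

**The case $t=0$.** Let $j_0=\lceil1/\delta\rceil$ and $L=\bigcup_{j\le j_0}A_{0,j}$. Then
$$|L|\le2\cdot2^{d/q}\,2^{4\beta d/\kappa}\le2\cdot2^{5\beta d/\kappa}.$$
The Fourier series $\operatorname{sign}\cos\theta=\sum_{j\ge1}\chi_j\cos j\theta$ has $|\chi_j|\le4/(\pi j)$ and $\sum_j\chi_j^2=2$. Its tail beyond $j_0$ thus has $L^2$ norm at most $\sqrt\delta$ for uniform $\theta$, and $\sum_{j\le j_0}|\chi_j|\le\sqrt{2j_0}\le2/\sqrt\delta$. If $k_0\notin L$, the total variation distance is at most
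$$\tfrac12\Big(\delta\cdot\frac2{\sqrt\delta}+\sqrt\delta\Big)\le2\sqrt\delta .\qquad∎$$

## F Proof of Lemma 4

Let $P_\tau$ be the set of nodes that are hit in some round $\tau'\ge\tau$ without being shown in any of the rounds $\tau,\dots,\tau'-1$. Informally, these are the nodes whose codes must already be stored in $m_\tau$. By definition,
$$\{\text{nodes hit in round }\tau\}\subseteq P_\tau,\qquad P_{\tau+1}\subseteq P_\tau\cup\{\text{nodes shown in round }\tau\}.\tag{6}$$

**A large $P_\tau$ is unlikely.** Fix a round $\tau$, a state $m$, a set $A$ of nodes, and the codes outside $A$. We claim that at most $(RJ)^{|A|}$ choices of the codes in $A$ give both $m_\tau=m$ and $A\subseteq P_\tau$.

For each $v\in A$, record the first round at or after $\tau$ in which $v$ is hit, and the position of $\ell_v$ in the list of that round. These records let us replay the process from $m$. Before its recorded round, $v$ is neither hit nor shown, so its code is not needed. In its recorded round, we read its code from the list, and from then on we know it. In each round we can therefore determine the hit nodes and the codes of the shown nodes, and hence the next state. The records thus determine all the codes in $A$, which proves the claim.

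The tree has at most $K$ nodes. Summing over $m$ and over sets $A$ of size $r$ gives
$$\mathbb P(|P_\tau|\ge r)\le2^M(W2^{-n})^r.$$
Since $m_1$ is fixed, the same count gives $\mathbb P(P_1\ne\emptyset)\le W2^{-n}$.

**Hitting the root forces a large $P_\tau$.** Suppose that $P_1$ is empty and that the root is hit. By (6), there is a first round $\tau\ge2$ in which $P_\tau$ meets every root-to-leaf path. Choose a path that avoids $P_{\tau-1}$.

No node of this path is hit in round $\tau-1$. Each internal node of the path has a child on the path, and its parent, if any, is also on the path. So no internal node of the path is shown in round $\tau-1$, and by (6) none belongs to $P_\tau$.

To meet every root-to-leaf path, $P_\tau$ must then contain the leaf of the chosen path and a node in each of the $h$ disjoint subtrees branching off it. Hence $|P_\tau|\ge h+1$. A union bound over $\tau$ completes the proof. ∎

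## G Proof of Theorem 3

By averaging, we may fix the seed. Let $N\le2^{\gamma d}$ be the number of examples. Append a test round with one example from $\mathcal D_0$, whose message says whether the output classifier errs on it. There are $R\le N+1$ rounds in all. Set
$$\kappa=\lceil40\beta s/\varepsilon\rceil,\qquad q=16^\kappa .$$
For each round, state, position in the batch and component $t$, Lemma 3 supplies a list $L$.

**An idealized run.** Modify the run as follows. When an example comes from component $t$ and $k_t$ is not in the corresponding list, replace its label by a fair coin. For any codes, Lemma 3 lets us couple the real and idealized runs, one message at a time, so that all messages agree except with probability at most
$$2(N+1)\,2^{-d/(2q)}.\tag{7}$$

**Reduction to the guessing game.** In the idealized run, fix the component and the input of every example, together with a uniform random number that generates its label from the label's conditional mean. All of this randomness is independent of the codes.

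Let $\mathcal L_\tau(m)$ contain the restriction to each block of each member of the lists for round $\tau$ and state $m$, whenever that restriction is defined. Its size is at most
$$J=s(K+2)(N+1)\cdot2d\cdot2^{5\beta d/\kappa}.$$
Regard component $0$ as reading the root. The key $k_t$ is determined by the codes that component $t$ reads, and it can be in its list only if all of the corresponding nodes are hit. The hit nodes and their codes therefore determine which labels are replaced.

If a label is not replaced, its conditional mean depends on the codes only through those of shown nodes:

* A leaf stage involves only a leaf.
* A Combine stage involves two hit siblings and their parent.
* A Copy or Clean stage involves only a hit node and its children.
* Components $0$ and $K+1$ involve only the root, which is then hit.

The idealized run is thus a process of the kind covered by Lemma 4.

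**The estimates.** We have $s\le5/\varepsilon$ and $\kappa=O(\beta/\varepsilon^2)$. For large $C$, this gives
$$s,\,K,\,q\le\gamma^{-1/2}\le\sqrt d\le\sqrt\gamma\,d .$$
Also, $\log(N+1)\le2\gamma d$. With $W=KRJ$, it follows that
$$\log W\le\frac{\varepsilon d}{8s}+O(\sqrt\gamma\,d),\qquad n\ge\frac ds-O(\sqrt\gamma\,d),$$
with absolute implied constants. Since $\varepsilon/(8s)\ge\varepsilon^2/40$, a large $C$ ensures that
$$n-\log W\ge(1-\varepsilon/4)\,\frac ds .$$
Moreover, $h+1=sb-1\ge(1-\varepsilon/4)sb$. Therefore
$$(h+1)(n-\log W)\ge(1-\varepsilon/2)\,bd\ge M+\varepsilon bd/2 .$$
By Lemma 4, the probability that the root is ever hit in the idealized run is at most
$$2^{-d/(2s)}+(N+1)\,2^{-\varepsilon bd/2}.\tag{8}$$

This bound holds for every value of the randomness fixed above, and hence on average. Whether the root is hit in the test round is determined before the test example is drawn. If it is not hit, the test label is an independent fair coin, and the classifier errs with probability $1/2$.

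The expected error of the real run on $\mathcal D_0$ is thus at least $1/2$ minus the sum of (7) and (8). For large $C$, each of $d/(2q)$, $d/(2s)$ and $\varepsilon bd/2$ is at least $10\gamma d$. Since $\gamma d\ge1$, that sum is at most $2^{-\gamma d}$. Finally, $\mathcal D_0$ has weight $1-\eta$ in $\mathcal D$, so
$$\mathbb E[\operatorname{err}]\ge(1-\eta)\Big(\frac12-2^{-\gamma d}\Big)\ge\frac{1-\eta}2-2^{-\gamma d}.\qquad∎$$
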